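# The Price of Hidden Weights in Online Convex Optimization with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the delayed and weighted game of Ryabchenko, Attias and Roy (2026), the weight of a round is revealed only when its feedback arrives. We ask what this costs, relative to the minimax regret of a player who is told all weights and delays in advance. Without delays, the cost is a constant factor. We show that with delays the optimal factor is

$$\Theta\Big(\sqrt{\min\{\log\sigma_{\max},\ \log\log d_{\max}\}}\Big),$$

where $\sigma_{\max}$ is the maximum backlog and $d_{\max}$ is the maximum delay. The upper bound is attained by a deterministic, scale-free mirror descent method that needs only the domain as input. It improves on existing gradient-adaptive guarantees by polynomial factors on some instances. The lower bound holds even if the delays are known and only one bit of each weight is hidden. Under a tracking capacity $C\ge\ln T+1$, the optimal factor gains an additive term $\sqrt{\sigma_{\max}/C}$, which is also tight for long enough horizons.

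## 1 Introduction

In online convex optimization (OCO), a player repeatedly chooses a point of a convex domain and then observes a gradient of the loss. If round $t$ carries a weight $w_t$, the minimax regret is of order $\|w\|_2$. Scale-free algorithms attain this rate without seeing the weights beforehand (Orabona and Pál, 2018), so advance notice of the weights is worth only a constant factor.

Ryabchenko et al. (2026) introduced a game that combines weights with delays, as the base problem for learning under a tracking capacity. In it, $w_t$ arrives with the gradient, $d_t$ rounds late. The player must therefore keep moving without knowing which of its pending predictions matter. This raises the question studied here:

*Under delays, can one algorithm be minimax optimal for every weight sequence without being told the weights?*

It cannot, and we determine the loss up to universal constants.

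**Contributions.** Let $I_t=\{t,\dots,t+d_t\}$. A weighted version of an argument of Gatmiry and Schneider (2024) shows that the informed player's minimax regret is of order

$$V(w)=\max_{\mu}\sum_{t=1}^T w_t\sqrt{\mu(I_t)},$$

where $\mu$ ranges over probability distributions on the rounds. This is our benchmark. Write $\Lambda=\min\{\ln(\sigma_{\max}+3),\ \ln\ln(d_{\max}+16)\}$.

- *An algorithm for all weights and delays* (Section 3). Clocked Mirror Descent has regret $O(\sqrt\Lambda\,V(w))$ on every instance. Its regularizer maintains an internal clock, with respect to which the iterates are nearly $\frac12$-Hölder continuous.
- *A matching lower bound* (Section 4). Every algorithm, randomized or not, loses a factor $\Omega(\sqrt\Lambda)$ on some instance. In terms of the horizon alone, the price of hidden weights is $\Theta(\sqrt{\log\log T})$.
- *The price under a capacity constraint* (Section 5). With $C\ge\ln T+1$ slots and a long enough horizon, the price is $\Theta(\sqrt{\Lambda+\sigma_{\max}/C})$. Logarithmic capacity suffices for an informed player. With hidden weights, further slots keep helping until $C$ reaches order $\sigma_{\max}/\Lambda$.

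**Table 1.** Orders of weighted regret bounds, omitting the gradient bound and the diameter.

| Source | Bound | Value on Example 2.4 |
|---|---|---|
| Ryabchenko et al. (2026) | $\big(\sum_t w_t^2+\sum_t w_t\sum_{s\in\mathcal B_t}w_s\big)^{1/2}$ | $T^{2/3}$ |
| Esposito et al. (2026), hint-free form | $\big(\sum_t\kappa_tw_t^2\big)^{1/2}$ | $T^{5/6}$ |
| Gatmiry and Schneider (2024), known delays | $w_{\max}V(\mathbf 1)$ | $T^{5/6}$ |
| **This work** | $\sqrt\Lambda\,V(w)$ | $\sqrt{T\log\log T}$ |
| Informed minimax regret | $V(w)$ | $\sqrt T$ |

**Related work.** Worst-case rates under delays are due to Weinberger and Ordentlich (2002) and Quanrud and Khashabi (2015). Gradient-adaptive methods were developed by McMahan and Streeter (2014), Joulani et al. (2016), Flaspohler et al. (2021) and Hsieh et al. (2022). Their bounds are driven by interactions between overlapping rounds, as in the first row of Table 1. Esposito et al. (2026) instead charge each squared hint error by the congestion $\kappa_t$ of its round. We use their congestion and their decomposition of regret by arrival time. Their algorithm regularizes toward several past iterates, whereas ours subtracts penalties centered at past iterates.

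Gatmiry and Schneider (2024) determined the minimax regret of each known delay sequence for two experts and unit weights. The capacity constraint was introduced by Ryabchenko et al. (2025), and Xiang et al. (2026) sharpened its bandit convex guarantees. To our knowledge, no earlier work bounds from below the cost of adapting to weights under delays.

The iterated logarithm has the same origin as in the square variation of Brownian motion and random walks (Taylor, 1972; Lewko and Lewko, 2015). Our algorithm draws on the correspondence between pathwise martingale inequalities and prediction strategies (Vovk et al., 2005; Vovk, 2008; Foster et al., 2018). Its continuity estimate is in the spirit of Garsia et al. (1970), and its tuning follows the idea of AdaHedge (de Rooij et al., 2014). The proofs below do not rely on results from these papers.

## 2 Problem Setting and Notation

We use the first-order game of Ryabchenko et al. (2026, Figure 2).

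> **OCO with Delayed and Weighted Feedback**
>
> The adversary fixes losses $f_t:\mathcal K\to\mathbb R$, delays $d_t\in\{0,\dots,T-t\}$ and weights $w_t\ge0$ for $t\in[T]$. In round $n=1,\dots,T$:
> 1. The player chooses $x_n\in\mathcal K$.
> 2. The player receives $(t,w_t,\nabla f_t(x_t))$ for each $t$ with $t+d_t=n$.

The weighted regret is $R_T^w=\max_{u\in\mathcal K}\sum_tw_t(f_t(x_t)-f_t(u))$. We write $g_t=w_t\nabla f_t(x_t)$.

**Assumption 2.1.** The domain $\mathcal K\subset\mathbb R^k$ is compact and convex, with Euclidean diameter $D>0$. The losses are convex and differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal K$.

This assumption is in force throughout, and all implicit constants are universal.

### 2.1 Notation for Delays

We call $I_t=\{t,\dots,t+d_t\}$ the *window* of round $t$. The active, backlog and arriving sets of round $n$ are

$$\mathcal A_n=\{t:n\in I_t\},\qquad \mathcal B_n=\mathcal A_n\setminus\{n\},\qquad \mathcal N_n=\{t:t+d_t=n\}.$$

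Let $\sigma_n=|\mathcal B_n|$. The *running congestion* is $\kappa_{t,n}=\max_{t\le j\le n}(\sigma_j+1)$, and $\kappa_t=\kappa_{t,t+d_t}$. The player knows $\kappa_{t,n}$ in round $n$. It is non-decreasing in $n$ and satisfies

$$\sum_{t\in\mathcal A_n}1/\kappa_{t,n}\le1. \tag{1}$$

We use the convention $0/0=0$.

### 2.2 The Informed Benchmark

The function $V$ is monotone, positively homogeneous and subadditive on $[0,\infty)^T$. Taking $\mu$ to be a point mass gives $\sum_{t\in\mathcal A_n}w_t\le V(w)$ for every $n$.

**Lemma 2.2 (Dual form).** Call $p\in[0,1]^T$ feasible if $\sum_{t\in\mathcal A_n}p_t\le1$ for all $n$. Then $V(w)^2=\min_{p\text{ feasible}}\sum_tw_t^2/p_t$. Consequently,

$$\|w\|_2^2\le V(w)^2\le\min\Big\{\sum_t\kappa_tw_t^2,\ \ \sum_tw_t^2+2\sum_tw_t\sum_{s\in\mathcal B_t}w_s\Big\}.$$

If the rounds of positive weight have disjoint windows, then $V(w)=\|w\|_2$.

Let $\mathcal R^*(w,d)$ be the minimax expected regret of a player who knows $w$ and $d$ before the game.

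**Proposition 2.3.** For all $w$ and $d$, we have $\frac15GD\,V(w)\le\mathcal R^*(w,d)\le GD\,V(w)$.

Both results are proved in Appendix A. By Lemma 2.2, every bound in Table 1 is at least a constant multiple of $V(w)$. The gap can be polynomial.

**Example 2.4.** Let $T=m^3$ with $m$ even, and form $m$ blocks of length $m^2$. In the first half of a block, all feedback arrives at the end of the block, and $m$ rounds have weight one while the others have weight zero. Rounds in the second half have weight one and no delay. Subadditivity gives $V(w)\le m\sqrt m+\sqrt{T/2}\le2\sqrt T$. The pairwise sum in Table 1 has order $m^4$, while $\sum_t\kappa_tw_t^2$ and $V(\mathbf 1)^2$ have order $m^5$.

**The price of hidden weights.** For integers $0\le\bar\sigma\le\bar d<T$, define

$$\rho(T,\bar\sigma,\bar d)=\inf_{\text{player}}\ \sup_{w\ne0,\ d,\ f}\ \frac{\mathbb E[R_T^w]}{\mathcal R^*(w,d)}.$$

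The supremum is over instances with $\sigma_{\max}\le\bar\sigma$ and $d_{\max}\le\bar d$. Put $\bar\Lambda=\min\{\ln(\bar\sigma+3),\ \ln\ln(\bar d+16)\}$.

## 3 Clocked Mirror Descent

Let $\bar g_n=\sum_{t\in\mathcal N_n}g_t$. Grouping rounds by arrival time gives

$$\sum_t\langle g_t,x_t-u\rangle=\sum_n\langle\bar g_n,x_{n+1}-u\rangle+\sum_n\mathrm{dr}_n,\qquad \mathrm{dr}_n=\sum_{t\in\mathcal N_n}\langle g_t,x_t-x_{n+1}\rangle. \tag{2}$$

We construct an increasing *clock* $(q_n)$, with increments $\Delta_n=q_{n+1}-q_n$, that has two properties. Each advance of the clock contributes a negative term to the bound on the first sum in (2). Also, the squared movement of the iterates across a window is $O(\Lambda)$ times the elapsed clock time. The normalized increments can then serve as $\mu$ in the definition of $V$. This bounds the drift $\sum_n\mathrm{dr}_n$ for all weight sequences at once.

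### 3.1 The Regularizer

Set $q_0=0$ and $q_1=D^2$, and let $\ell(a)=1+\lfloor\log_2(a+1)\rfloor$. In round $n$, each round $s\in[n]$ receives the *mass*

$$\varepsilon_{s,n}=\frac{\mathbb I(s\in\mathcal A_n)}{2\kappa_{s,n}}+\frac1{20\,\ell(n-s)^3}\Big(\frac1{n-s+1}+\frac{q_s-q_{s-1}}{q_n-q_{s-1}}\Big). \tag{3}$$

The first term covers each pending round individually. The second spreads mass over all scales of the past, measured both in rounds and in clock time. The clock must advance by at least

$$\nu_n=\frac13\sum_{j=0}^{n-1}\frac{\Delta_j}{(n-j)^3}.$$

For $y\in\mathbb R^k$ and $r>0$, let $\phi(y,r)=r\big(e^{\|y\|^2/r}-1\big)$. Define

$$F_n(x,q)=q+\sum_{s=1}^n\varepsilon_{s,n}\,\phi(x-x_s,\,q-q_s),\qquad F_n(x)=\min_{q\ge q_n+\nu_n}F_n(x,q),$$

and let $Q_n(x)$ be the smallest minimizer. The regularizer is

$$\Psi_n(x)=12\|x-x_1\|^2-F_n(x).$$

The penalties $\phi$ have unbounded curvature. However, wherever their total curvature is large, advancing the clock lowers $F_n(x,q)$. Minimizing over $q$ therefore leaves a convex function of curvature at most $6e$ (Lemma B.1). Thus $\Psi_n$ is smooth and strongly convex, with a universal condition number.

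### 3.2 The Algorithm and Its Regret

> **Algorithm 1: Clocked Mirror Descent (CMD)**
>
> Choose $x_1\in\mathcal K$. Set $\theta_1=0$ and $\beta_0=E_0=0$. In round $n$:
> 1. **Predict** $x_n$ and receive $(g_t)_{t\in\mathcal N_n}$. Let $\gamma_n=\sum_{t\in\mathcal N_n}\|g_t\|$.
> 2. **Tune:** $\beta_n=\max\{\beta_{n-1},\ (E_{n-1}^++D\gamma_n)/D^2\}$, where $E^+=\max\{E,0\}$.
> 3. **Update:** $x_{n+1}=\arg\min_{x\in\mathcal K}\ \langle\bar g_n/\beta_n-\theta_n,x\rangle+\Psi_n(x)$. Set $\theta_{n+1}=\nabla\Psi_n(x_{n+1})$ and $q_{n+1}=Q_n(x_{n+1})$.
> 4. **Record the excess drift:** $E_n=E_{n-1}+\mathrm{dr}_n-\beta_nc_n$, where
> $$c_n=\tfrac12\Delta_n+\Gamma_n+\tfrac12\|x_{n+1}-x_n\|^2,\qquad\Gamma_n=\sum_{t\in\mathcal N_n}\frac{\|x_{n+1}-x_t\|^2}{4\kappa_t}.$$

Evaluating $\Psi_n$ and its gradient takes one monotone scalar root search. Multiplying all $g_t$ by a positive constant leaves the predictions unchanged.

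To state the guarantee, let

$$L_t=\min\big\{\ln(8\kappa_t),\ 6\ln\big(80(\ell(d_t)+1)^3\big)\big\},$$

so that $1\le L_t=O(\Lambda)$. For $v\in[0,\infty)^T$, put

$$W(v)=\min\Big\{V\big((v_t\sqrt{L_t})_t\big),\ \big(\textstyle\sum_t\kappa_tv_t^2\big)^{1/2}\Big\}.$$

By Lemma 2.2, $V(v)\le W(v)=O(\sqrt\Lambda\,V(v))$.

**Theorem 3.1 (Regret of CMD).** For all delays, all vectors $g_1,\dots,g_T$ and all $u\in\mathcal K$,

$$\sum_t\langle g_t,x_t-u\rangle\le140\,D\,W\big((\|g_t\|)_t\big).$$

In particular, $R_T^w\le140\,GD\,W(w)=O(\sqrt\Lambda)\,\mathcal R^*(w,d)$.

The bound is pathwise, so it also holds against adaptive adversaries. Since $\kappa_t\le1+\sigma_t+d_t$, it gives $O\big(GD\sqrt{T+\sum_td_t}\big)$ for unit weights, with no extra factor.

The next two lemmas state the two properties of the clock. Appendix B proves them and deduces the theorem.

**Lemma 3.2 (Advancing the clock lowers the bound).** For all $u\in\mathcal K$,
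$$\sum_n\langle\bar g_n,x_{n+1}-u\rangle\le27D^2\beta_T-\sum_n\beta_nc_n.$$

**Lemma 3.3 (The clock controls movement).** For all $t\in[T]$,
$$\|x_{t+d_t+1}-x_t\|^2\le L_t\sum_{n\in I_t}\Delta_n.$$

## 4 A Matching Lower Bound

The hard instance has $m$ levels of nested windows over a Gaussian random walk. A round gets positive weight only if the increment across its window is unusually large, which happens with probability $1/m$. These rounds overlap little, so an informed player has small regret. Their selection, however, increases their correlation with the best comparator by a factor of order $\sqrt{\ln m}$.

Let $\zeta$ be a standard normal variable, and define $\tau_m$ by $\mathbb P(|\zeta|\ge\tau_m)=1/m$. Standard tail estimates give $\tau_m\le\sqrt{2\ln m}$ and $\tau_m\sim\sqrt{2\ln m}$.

**Theorem 4.1.** For every $m\ge2$, there are a horizon $T\le2m^{5m}$, delays $d$ with $\sigma_{\max}=m-1$, and numbers $a_t\in(0,1]$ with the following property. For every player, even one who knows $d$ and $(a_t)$, there are linear losses and weights $w_t\in\{0,a_t\}$, not all zero, such that

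$$\mathbb E[R_T^w]\ge\frac{\tau_m}{21}\,GD\,V(w)\ge\frac{\tau_m}{21}\,\mathcal R^*(w,d).$$

Together with Theorem 3.1, this answers our question.

**Theorem 4.2 (Price of hidden weights).** For all $0\le\bar\sigma\le\bar d<T$,

$$\rho(T,\bar\sigma,\bar d)=\Theta\Big(\sqrt{\min\{\ln(\bar\sigma+3),\ \ln\ln(\bar d+16)\}}\Big).$$

The proofs are in Appendix C.

## 5 Regret Bounds under a Capacity Constraint

We now add the preemptive, semi-clairvoyant capacity constraint of Ryabchenko et al. (2026). The player tracks at most $C$ rounds at a time. A round can be admitted only when it is played, and it can be dropped irrevocably. Its weight and gradient are observed only if it is still tracked when its delay expires. All expirations are announced.

Define $\rho_C$ like $\rho$, with the infimum restricted to such players. The denominator remains $\mathcal R^*(w,d)$.

**The scheduler.** We use a variant of their proxy-delay schedulers. Draw independent uniform variables $\upsilon_t\in[0,1]$. In round $n$:

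1. Drop each tracked round $t$ with $\upsilon_t>C/(16\kappa_{t,n})$.
2. Admit round $n$ if $\upsilon_n\le C/(16\kappa_{n,n})$ and a slot is free.
3. For each $t\in\mathcal N_n$, pass $g_t/\pi_t$ to CMD if $t$ is tracked, and pass zero otherwise. Here $\pi_t=\min\{1,C/(16\kappa_t)\}$.

**Theorem 5.1 (Price at capacity $C$).** If $C\ge\ln T+1$, then CMD with this scheduler satisfies

$$\mathbb E[R_T^w]=O\Big(GD\Big(W(w)+\sqrt{\textstyle\sum_t\kappa_tw_t^2/C}\Big)\Big).$$

If also $0\le\bar\sigma\le\bar d<T$ and $T\ge(\bar\sigma+1)^2/C$, then

$$\rho_C(T,\bar\sigma,\bar d)=\Theta\Big(\sqrt{\bar\Lambda+\bar\sigma/C}\Big).$$

The two costs add. Applying Theorem 3.1 directly to the importance-weighted gradients would bound the price by their product. The proof in Appendix D avoids this by treating the sampling noise separately.

**Remark 5.2 (Informed players need few slots).** The regret analysis uses only that $\kappa_{t,n}$ is non-decreasing in $n$ and satisfies (1). An informed player may replace it by $2/(p_t+1/T)$, where $p$ is optimal in Lemma 2.2. Then $\sum_t\kappa_tw_t^2\le2V(w)^2$, and the first bound of Theorem 5.1 becomes $O(GD\,V(w))$. Hence the price has the same order if the benchmark player is also limited to $C$ slots.

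## 6 Discussion and Future Work

Delays make adaptation to unknown weights cost an unbounded factor. That factor grows only as $\sqrt{\log\log T}$ with unlimited tracking, but it can be polynomial with logarithmic capacity.

Our results concern convex losses, first-order feedback and the Euclidean norm. We have not determined the price under strong convexity, under bandit feedback, or for $C<\ln T+1$. CMD also stores all past iterates, and its analysis assumes exact updates. The multiscale form of (3) suggests that far fewer stored iterates would suffice.

## A The Informed Benchmark: Proofs

**Proof of Lemma 2.2.** For feasible $p$ and any distribution $\mu$, we have $\sum_tp_t\mu(I_t)\le1$. Cauchy–Schwarz then gives $V(w)^2\le\sum_tw_t^2/p_t$.

Conversely, let $w\ne0$ and let $\mu$ attain $V(w)$. The square root has infinite slope at zero, so $\mu(I_t)>0$ whenever $w_t>0$. First-order optimality in the direction of the point mass at $n$ gives

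$$\sum_{t\in\mathcal A_n}w_t/\sqrt{\mu(I_t)}\le V(w).$$

Hence $p_t=w_t/\big(V(w)\sqrt{\mu(I_t)}\big)$ is feasible, and $\sum_tw_t^2/p_t=V(w)^2$.

The lower bound $\|w\|_2^2$ follows from $p_t\le1$. For the two upper bounds, use the feasible choices $p_t=1/\kappa_t$ and $p_t=w_t/\sum_{s:I_s\cap I_t\ne\emptyset}w_s$. For disjoint windows, use $p_t=\mathbb I(w_t>0)$. ∎

For all lower bounds, fix a diameter of $\mathcal K$ with midpoint $o$ and unit direction $\omega$, and let $\lambda(x)=G\langle x-o,\omega\rangle$. The range of $\lambda$ on $\mathcal K$ is $[-GD/2,GD/2]$. The next lemma extends the Brownian construction of Gatmiry and Schneider (2024) to weights that depend on the increments.

**Lemma A.1.** Fix the delays and a distribution $\mu$ on $[T]$. Let $\xi_n\sim N(0,\mu(\{n\}))$ be independent, and write $\xi(I)=\sum_{n\in I}\xi_n$. Let $f_t=-\operatorname{sign}(\xi(I_t))\,\lambda$, and let $w_t$ be a bounded non-negative measurable function of $|\xi(I_t)|$. Then every player satisfies

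$$\mathbb E[R_T^w]\ge\frac{GD}3\sum_t\mathbb E\big[w_t\min\{1,|\xi(I_t)|\}\big].$$

*Proof.* The feedback received before round $t$ depends only on $\xi_1,\dots,\xi_{t-1}$. Thus $x_t$ is independent of $\xi(I_t)$, and symmetry gives $\mathbb E[w_tf_t(x_t)]=0$.

Compare with $u=o+\frac D2\operatorname{sign}(\xi([T]))\,\omega$. The variable $\xi([T]\setminus I_t)$ is centered Gaussian with variance at most one, and it is independent of $\xi(I_t)$. Therefore

$$\mathbb E\big[\operatorname{sign}(\xi(I_t))\operatorname{sign}(\xi([T]))\ \big|\ \xi(I_t)=y\big]\ge\mathbb P(|\zeta|<|y|)\ge\tfrac23\min\{1,|y|\}.$$

The last step uses concavity in $|y|$ and $\mathbb P(|\zeta|<1)>2/3$. Multiply by $w_tGD/2$, take expectations and sum over $t$. ∎

**Proof of Proposition 2.3.** For the lower bound, apply Lemma A.1 with the given weights and a maximizing $\mu$. It suffices to note that

$$\mathbb E\min\{1,|\xi(I_t)|\}\ge\sqrt{\mu(I_t)}\ \mathbb E\min\{1,|\zeta|\}\ge0.6\sqrt{\mu(I_t)}.$$

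The upper bound uses a fractional decomposition into undelayed games, as in Gatmiry and Schneider (2024). Ignore rounds of weight zero, and let $p$ be optimal in Lemma 2.2. In increasing order of $t$, choose a finite union of intervals $\Omega_t\subseteq[0,1]$ of length $p_t$ that avoids $\Omega_s$ for all $s\in\mathcal B_t$. Feasibility of $p$ makes this possible.

For each $z\in[0,1]$, the rounds with $z\in\Omega_t$ have disjoint windows. Run online gradient descent on these rounds, with step size $\eta$ and gradients $g_t/p_t$, and call its iterates $x_t^z$. Play $x_t=p_t^{-1}\int_{\Omega_t}x_t^z\,dz$.

On gradients $v_i$, online gradient descent has linearized regret at most $D^2/(2\eta)+\frac\eta2\sum_i\|v_i\|^2$ (Zinkevich, 2003). Hence

$$\sum_t\langle g_t,x_t-u\rangle=\int_0^1\sum_{t:z\in\Omega_t}\Big\langle\frac{g_t}{p_t},x_t^z-u\Big\rangle dz\le\frac{D^2}{2\eta}+\frac{\eta G^2V(w)^2}2.$$

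Take $\eta=D/(GV(w))$. ∎

## B Clocked Mirror Descent: Proofs

### B.1 Properties of the Regularizer

Let $h(z)=1+(z-1)e^z$. This function increases on $[0,\infty)$, with $h(0)=0$ and $h(1)=1$. Also, $h(z)>e^z$ for $z\ge2$. With $z=\|y\|^2/r$, differentiation gives

$$\partial_r\phi=-h(z),\qquad\nabla_y\phi=2e^zy,\qquad\nabla_y^2\phi\preceq(2+4z)e^z\,\mathrm{Id}. \tag{4}$$

Moreover, $\|y\|^2\le\phi(y,r)\le e^z\|y\|^2$, and $\phi(y,r)\le(e-1)\|y\|^2$ when $z\le1$.

**Lemma B.1.** Take finitely many points $x_s\in\mathcal K$, numbers $q_s<\underline q$, and masses $\varepsilon_s\ge0$ of total at most one. Let

$$F(x,q)=q+\sum_s\varepsilon_s\phi(x-x_s,q-q_s),\qquad F(x)=\min_{q\ge\underline q}F(x,q),$$

and let $Q(x)$ be the smallest minimizer.

1. $Q(x)$ is the smallest $q\ge\underline q$ such that $\sum_s\varepsilon_sh\big(\|x-x_s\|^2/(q-q_s)\big)\le1$.
2. $F$ is convex and differentiable, with $\nabla F(x)=\nabla_xF(x,Q(x))$. The function $F-3e\|\cdot\|^2$ is concave.
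3. For $x\in\mathcal K$, we have $\|\nabla F(x)\|\le2eD$ and $0\le F(x)-Q(x)\le eD^2$.

*Proof.* By (4), $\partial_qF(x,q)$ equals one minus the sum in item 1. It is continuous and non-decreasing in $q$, and it tends to one. This proves item 1.

Let $z_s=\|x-x_s\|^2/(Q(x)-q_s)$. The function $h(z)-e^z$ is minimized at $z=1$, so $e^z\le h(z)+e-1$. It follows that $ze^z=h(z)+e^z-1\le2h(z)+e-2$. Item 1 now gives

$$\sum_s\varepsilon_se^{z_s}\le e,\qquad\sum_s\varepsilon_sz_se^{z_s}\le e. \tag{5}$$

The map $(v,r)\mapsto r(e^{v/r}-1)$ is the perspective of a convex function and increases in $v$. Hence $\phi$ is jointly convex, and $F$ is convex and continuous on $\mathbb R^k$.

At each $x$, the smooth function $F(\cdot,Q(x))$ touches $F$ from above. Every subgradient of $F$ at $x$ must therefore equal $\nabla_xF(x,Q(x))$, which proves differentiability. By (4) and (5), the touching function has Hessian at most $6e\,\mathrm{Id}$ at $x$.

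Fix $A>3e$. Restrict $F-A\|\cdot\|^2$ to a line and subtract any affine function. At every point, the result is touched from above by a function with negative second derivative there, so it has no local minimum. Thus $F-A\|\cdot\|^2$ lies above its chords and is concave. Letting $A\downarrow3e$ completes item 2.

Item 3 follows from (4), (5) and $\phi(y,r)\le e^z\|y\|^2$. ∎

**Lemma B.2.** In every round, $\sum_s\varepsilon_{s,n}\le1$ and $0<\Delta_n\le D^2$. For $s<n$,

$$\varepsilon_{s,n-1}-\varepsilon_{s,n}\ge\mathbb I(s\in\mathcal N_{n-1})/(2\kappa_s).$$

*Proof.* By construction, $\Delta_n\ge\nu_n>0$. Both terms of (3) are therefore non-increasing in $n$. The first falls from $1/(2\kappa_s)$ to zero after the feedback of $s$ arrives. This proves the last claim.

By (1), the first terms of (3) sum to at most $1/2$. For the second terms, fix $i\ge1$ and consider the rounds $s$ with $\ell(n-s)=i$. Their values $1/(n-s+1)$ sum to at most one.

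Let $s_0$ be the smallest $s\ge1$ with $n-s+1<2^i$. Apply $1-y\le\ln(1/y)$ to every term with $s<n$ and telescope:

$$\sum_{s=s_0}^n\frac{q_s-q_{s-1}}{q_n-q_{s-1}}\le1+\ln\frac{q_n-q_{s_0-1}}{\Delta_{n-1}}\le1+\ln(3\cdot16^i)\le5i.$$

For the middle step, $q_n-q_{s_0-1}$ is a sum of fewer than $2^i$ increments. By the definition of $\nu_{n-1}$, each is at most $3\cdot8^i\Delta_{n-1}$. The second terms of (3) thus sum to at most $\frac1{20}\sum_i6/i^2<\frac12$.

Finally, $\Delta_0=D^2$. If all earlier increments are at most $D^2$, then $\nu_n\le D^2$. Since $h(1)=1$, the value $q=q_n+D^2$ satisfies the condition in Lemma B.1(1) for every $x\in\mathcal K$. Hence $\Delta_n\le D^2$, by induction. ∎

### B.2 Proof of Lemma 3.2

Set $F_0(x,q)=q$, $F_0(x)=q_1$, $\Psi_0(x)=12\|x-x_1\|^2-q_1$ and $\Gamma_0=0$. Then $\theta_n=\nabla\Psi_{n-1}(x_n)$ for all $n\ge1$. Define the tangent function

$$P_n(x)=\Psi_{n-1}(x_n)+\langle\theta_n,x-x_n\rangle.$$

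**Step 1: compare consecutive regularizers.** Let $\widetilde F(x)=\min_{q\ge q_n}F_{n-1}(x,q)$. At $x=x_n$, the minimum is attained at $q_n$. By Lemma B.1(2), $\widetilde F$ and $F_{n-1}$ have the same value and gradient at $x_n$, and

$$\widetilde F(x)\le F_{n-1}(x_n)+\langle\nabla F_{n-1}(x_n),x-x_n\rangle+3e\|x-x_n\|^2. \tag{6}$$

Fix $x$, let $\tilde q$ attain $\widetilde F(x)$, and evaluate $F_n(x,\cdot)$ at the admissible point $\tilde q+\nu_n+\|x-x_n\|^2$. The term $s=n$ is at most $(e-1)\|x-x_n\|^2$. For $s<n$, use Lemma B.2, the monotonicity of $\phi$ in $r$, and $\phi(y,r)\ge\|y\|^2$. This gives

$$F_n(x)\le\widetilde F(x)+\nu_n+e\|x-x_n\|^2-\sum_{s\in\mathcal N_{n-1}}\frac{\|x-x_s\|^2}{2\kappa_s}.$$

By (1) and $\|x-x_s\|^2\ge\frac12\|x_n-x_s\|^2-\|x-x_n\|^2$, the last sum is at least $\Gamma_{n-1}-\frac12\|x-x_n\|^2$. Combining this with (6) and using $4e+\frac12\le12-\frac12$, we obtain

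$$\Psi_n(x)\ge P_n(x)+\tfrac12\|x-x_n\|^2-\nu_n+\Gamma_{n-1}. \tag{7}$$

**Step 2: one update.** Optimality of $x_{n+1}$, followed by (7), gives

$$\begin{aligned}
\langle\bar g_n/\beta_n,x_{n+1}-u\rangle&\le\langle\theta_{n+1}-\theta_n,u-x_{n+1}\rangle\\
&=P_{n+1}(u)-P_n(u)+P_n(x_{n+1})-\Psi_n(x_{n+1})\\
&\le P_{n+1}(u)-P_n(u)+\nu_n-\Gamma_{n-1}-\tfrac12\|x_{n+1}-x_n\|^2.
\end{aligned}$$

To absorb $\nu_n$, let $Z_n=\frac13\sum_{j<n}\Delta_j\sum_{i\ge n}(i-j)^{-3}$. Then $0\le Z_n\le\frac{D^2}3\sum_{a\ge1}a^{-2}\le D^2$, and

$$Z_{n+1}-Z_n+\nu_n=\tfrac13\Delta_n\sum_{a\ge1}a^{-3}\le\tfrac12\Delta_n.$$

With $U_n=P_n(u)+q_n+\Gamma_{n-1}-Z_n$, it follows that

$$\langle\bar g_n,x_{n+1}-u\rangle\le\beta_n(U_{n+1}-U_n-c_n). \tag{8}$$

This also holds when $\beta_n=0$, because then $\bar g_n=0$.

**Step 3: sum over rounds.** Expanding $P_n$ gives

$$U_n-12\|u-x_1\|^2=-12\|u-x_n\|^2-\big(F_{n-1}(x_n)-q_n\big)-\langle\nabla F_{n-1}(x_n),u-x_n\rangle+\Gamma_{n-1}-Z_n.$$

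Use Lemma B.1(3) and $0\le\Gamma_{n-1}\le D^2/4$. All $U_n$ lie in one interval of length $(12+e+4e+\frac14+1)D^2\le27D^2$. Since $\beta_n$ is non-decreasing,

$$\sum_n\beta_n(U_{n+1}-U_n)=\sum_n(\beta_n-\beta_{n-1})(U_{T+1}-U_n)\le27D^2\beta_T.$$

Summing (8) completes the proof. ∎

### B.3 Proof of Lemma 3.3

Lemma B.1(1) gives, in every round $j$,

$$\sum_{s\le j}\varepsilon_{s,j}\,h\Big(\frac{\|x_{j+1}-x_s\|^2}{q_{j+1}-q_s}\Big)\le1. \tag{9}$$

Let $n=t+d_t$ and $r=q_{n+1}-q_t$. We prove the two bounds in the definition of $L_t$ separately.

**The congestion bound.** Since $\varepsilon_{t,n}\ge1/(2\kappa_t)$, inequality (9) gives $h(\|x_{n+1}-x_t\|^2/r)\le2\kappa_t$. Hence $\|x_{n+1}-x_t\|^2/r\le\max\{2,\ln(2\kappa_t)\}\le\ln(8\kappa_t)$.

**The delay bound.** We may assume $r<D^2$, since otherwise the diameter bound suffices. Let $s_0$ be the smallest $s\in[t]$ with $s\ge t-d_t$ and $q_t-q_s\le r$. Put $J=\{s_0,\dots,t\}$. There are two cases.

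- If $s_0=t-d_t$, then $\sum_{s\in J}\frac1{n-s+1}\ge\frac{d_t+1}{2d_t+1}\ge\frac12$.
- Otherwise $q_t-q_{s_0-1}>r$. This follows from minimality if $s_0>1$, and from $\Delta_0=D^2$ if $s_0=1$. Since $q_n-q_t\le r$,
$$\sum_{s\in J}\frac{q_s-q_{s-1}}{q_n-q_{s-1}}\ge\frac{q_t-q_{s_0-1}}{q_n-q_{s_0-1}}\ge\frac12.$$

Each $s\in J$ has $\ell(n-s)\le\ell(d_t)+1$. With $z=\ln\big(80(\ell(d_t)+1)^3\big)\ge2$, both cases yield

$$\sum_{s\in J}\varepsilon_{s,n}\ge2e^{-z}.$$

By (9) with $j=n$, the rounds $s$ with $\|x_{n+1}-x_s\|^2>z(q_{n+1}-q_s)$ have total $\varepsilon_{\cdot,n}$-mass less than $e^{-z}$. The same holds for the rounds $s\le t$ with $\|x_t-x_s\|^2>z(q_t-q_s)$. Indeed, these rounds satisfy $s<t$, so we can apply (9) with $j=t-1$ and use $\varepsilon_{s,n}\le\varepsilon_{s,t-1}$.

Some $s\in J$ therefore belongs to neither set. For this $s$,

$$\|x_{n+1}-x_t\|\le\|x_{n+1}-x_s\|+\|x_s-x_t\|\le\sqrt{2zr}+\sqrt{zr}\le\sqrt{6zr}.\qquad∎$$

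### B.4 Proof of Theorem 3.1

**Lemma B.3 (Drift).** In any run of CMD, for all $v\in[0,\infty)^T$ and $1\le a\le b\le T$,

$$\sum_{n=a}^b\sum_{t\in\mathcal N_n}v_t\|x_t-x_{n+1}\|\le D\,W(v)+2W(v)\Big(\sum_{n=a}^bc_n\Big)^{1/2}.$$

*Proof.* The rounds $t<a$ on the left belong to $\mathcal A_a$, so they contribute at most $DV(v)\le DW(v)$. All other rounds have $I_t\subseteq\{a,\dots,b\}$. Let $c=\sum_{n=a}^bc_n$.

Apply Lemma 3.3, and take $\mu$ proportional to $\Delta_n$ on $\{a,\dots,b\}$. This bounds the contribution of these rounds by $V((v_t\sqrt{L_t})_t)\sqrt{2c}$. Cauchy–Schwarz and $\Gamma_n\le c_n$ also bound it by $(\sum_t\kappa_tv_t^2)^{1/2}\sqrt{4c}$. Take the smaller bound. ∎

**Lemma B.4 (Tuning).** Suppose a run of CMD and a number $Y$ satisfy $\gamma_n\le Y$ for all $n$, and

$$\sum_{n=a}^b\mathrm{dr}_n\le DY+2Y\Big(\sum_{n=a}^bc_n\Big)^{1/2}\qquad\text{for all }a\le b.$$

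Then $\sum_t\langle g_t,x_t-u\rangle\le140DY$ for all $u\in\mathcal K$.

*Proof.* The tuning rule ensures $E_n\le E_{n-1}+D\gamma_n\le D^2\beta_n$. Write $\beta=\beta_T$. By (2) and Lemma 3.2,

$$\sum_t\langle g_t,x_t-u\rangle\le27D^2\beta+E_T\le28D^2\beta.$$

Assume $\beta>0$. Let $b$ be the first round with $\beta_b=\beta$, and let $a\le b$ be the first round with $\beta_a>\beta/2$. Then $E_{a-1}\le D^2\beta/2$. With $c=\sum_{n=a}^{b-1}c_n$,

$$E_{b-1}-E_{a-1}\le DY+2Y\sqrt c-\beta c/2\le DY+2Y^2/\beta.$$

By the choice of $b$,

$$D^2\beta=E_{b-1}^++D\gamma_b\le D^2\beta/2+2DY+2Y^2/\beta.$$

Solving this quadratic inequality gives $D\beta\le(2+2\sqrt2)Y\le5Y$. ∎

To prove Theorem 3.1, let $v_t=\|g_t\|$ and $Y=W(v)$. Since $\mathcal N_n\subseteq\mathcal A_n$, we have $\gamma_n\le V(v)\le Y$. Lemma B.3 supplies the other hypothesis of Lemma B.4, which proves the first claim. The second follows from convexity, $\|g_t\|\le Gw_t$ and Proposition 2.3. ∎

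## C A Matching Lower Bound: Proofs

**Proof of Theorem 4.1.** Let $B=m^5$. List the non-root vertices of the complete $B$-ary tree of depth $m$ in preorder, and let these be the rounds. Let $I_t$ consist of $t$ and its descendants. Then $T\le2B^m$ and $\sigma_{\max}=m-1$.

Let $\mu$ be uniform on the leaves, so that $\mu(I_t)=B^{-j}$ at depth $j$. Use the losses of Lemma A.1, with

$$a_t=\sqrt{\mu(I_t)},\qquad w_t=a_t\,\mathbb I\big(|\xi(I_t)|\ge\tau_ma_t\big).$$

**Every player has large regret.** We have $\tau_ma_t\le\sqrt{2\ln m/B}\le1$ and $\sum_ta_t^2=m$. Lemma A.1 gives

$$\mathbb E[R_T^w]\ge\frac{GD}3\sum_t\frac{\tau_ma_t^2}m=\frac{GD\,\tau_m}3. \tag{10}$$

**The benchmark is small.** Give a round of positive weight *rank* $r$ if exactly $r-1$ of its proper ancestors have positive weight. Rounds of equal rank have disjoint windows.

For a leaf $i$, let $H_i$ count the rounds of positive weight whose windows contain $i$. The windows of rank $r$ contain exactly the leaves with $H_i\ge r$. So the squared weights of rank $r$ sum to $\mu\{i:H_i\ge r\}$. Subadditivity, Lemma 2.2 and Jensen's inequality give

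$$\mathbb E[V(w)]\le\sum_{r=1}^m\mathbb E\sqrt{\mu\{i:H_i\ge r\}}\le\sum_{r=1}^m\sqrt{\mathbb P(H\ge r)},$$

where $H=H_i$ for any fixed leaf $i$.

Let $X_j=\xi(I_t)/a_t$, where $t$ is the vertex of depth $j$ on the path to $i$. Splitting each window into the next window on the path and its complement gives

$$X_j=\sqrt{1-1/B}\ \zeta_j+B^{-1/2}X_{j+1}\quad(j<m),\qquad X_m=\zeta_m,$$

with independent standard normal variables $\zeta_j$.

By Chebyshev's inequality and a union bound, $B^{-1/2}|X_j|\le1/m$ for all $j$, except with probability at most $m^3/B=m^{-2}$. When these inequalities hold, $|X_j|\ge\tau_m$ implies $|\zeta_j|\ge\tau_m-1/m$. The latter events are independent. Each has probability at most $2/m$, since $|\zeta_j|$ has density at most one. Hence

$$\mathbb P(H\ge r)\le\binom mr\Big(\frac2m\Big)^r+\frac1{m^2}\le\frac{2^r}{r!}+\frac1{m^2},$$

and therefore

$$\mathbb E[V(w)]\le1+\sum_{r\ge1}\sqrt{2^r/r!}\le7. \tag{11}$$

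By (10) and (11), the variable $R_T^w-\frac{\tau_m}{21}GD\,V(w)$ has non-negative expectation. It vanishes when $w=0$, and $\mathbb P(w\ne0)>0$. Thus some realization of $\xi$ with $w\ne0$ gives it non-negative expectation over the player's randomness. This is the first inequality of the theorem, and Proposition 2.3 gives the second. ∎

**Proof of Theorem 4.2.** The upper bound is Theorem 3.1. Since $\rho\ge1$ by the definition of $\mathcal R^*$, it suffices to prove the lower bound when $\bar\Lambda$ exceeds a large universal constant.

Take $m=\min\{\bar\sigma+1,\lfloor\sqrt{\ln\bar d}\rfloor\}$. Then $2m^{5m}\le\bar d<T$ and $\ln m\ge\bar\Lambda/3$. Pad the instance of Theorem 4.1 to length $T$ with rounds of zero weight and zero delay. The padded instance is admissible, so $\rho\ge\tau_m/21=\Omega(\sqrt{\bar\Lambda})$. ∎

## D Regret Bounds under a Capacity Constraint: Proofs

**Proof of Theorem 5.1.** We first analyze an *ideal run*, which uses the same variables $\upsilon_t$ but admits rounds without checking for a free slot.

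**Step 1: the ideal run.** Let $\delta_t=\mathbb I(\upsilon_t\le\pi_t)/\pi_t-1$. Since $\kappa_{t,n}$ is non-decreasing in $n$, CMD receives $\hat g_t=(1+\delta_t)g_t$. The variables $\delta_t$ are independent and centered, and

$$\Sigma^2:=G^2\sum_tw_t^2\,\mathbb E[\delta_t^2]\le\frac{16G^2}C\sum_t\kappa_tw_t^2.$$

Let $\mathcal F_n=\sigma(\delta_t:t+d_t\le n)$. For $t\in\mathcal N_n$, the vectors $x_t$, $x_n$ and $g_t$ are $\mathcal F_{n-1}$-measurable. The drift of this run splits as

$$\mathrm{dr}_n=\sum_{t\in\mathcal N_n}\langle g_t,x_t-x_{n+1}\rangle+\sum_{t\in\mathcal N_n}\delta_t\langle g_t,x_t-x_n\rangle+\Big\langle\sum_{t\in\mathcal N_n}\delta_tg_t,\ x_n-x_{n+1}\Big\rangle. \tag{12}$$

The middle terms are the increments of a martingale $(M_n)$ with $M_0=0$ and $\mathbb E[M_T^2]\le D^2\Sigma^2$. Define

$$Y_1=\frac2D\max_n|M_n|,\qquad Y_2=\Big(\sum_n\Big\|\sum_{t\in\mathcal N_n}\delta_tg_t\Big\|^2\Big)^{1/2},\qquad Y_3=\Big(\sum_n\Big(\sum_{t\in\mathcal N_n}\delta_t\|g_t\|\Big)^2\Big)^{1/2}.$$

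Doob's inequality gives $\mathbb E[Y_1]\le4\Sigma$. The cross terms in $Y_2^2$ and $Y_3^2$ have mean zero, so $\mathbb E[Y_2]\le\Sigma$ and $\mathbb E[Y_3]\le\Sigma$.

We check that $Y=GW(w)+Y_1+Y_2+Y_3$ satisfies the hypotheses of Lemma B.4 on every sample path. First,

$$\sum_{t\in\mathcal N_n}\|\hat g_t\|\le GV(w)+Y_3\le Y.$$

Second, sum (12) over $a\le n\le b$, and write $c=\sum_{n=a}^bc_n$.

- The first terms contribute at most $GW(w)(D+2\sqrt c)$, by Lemma B.3 with $v=Gw$.
- The middle terms contribute at most $DY_1$.
- The last terms contribute at most $Y_2\sqrt{2c}$, by Cauchy–Schwarz.

The best comparator $u$ depends only on the fixed instance. Convexity, unbiasedness and Lemma B.4 therefore give

$$\mathbb E[R_T^w]\le\mathbb E\sum_t\langle\hat g_t,x_t-u\rangle\le140D\big(GW(w)+6\Sigma\big)$$

for the ideal run.

**Step 2: the actual run.** The number of rounds tracked by the ideal run in round $n$ is a sum of independent Bernoulli variables. By (1), its mean is at most $C/16$. It therefore reaches $C$ with probability at most

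$$\frac{(C/16)^C}{C!}\le(e/16)^C\le T^{-3/2}.$$

The two runs thus coincide except with probability at most $T^{-1/2}$. In either run, $|R_T^w|\le GD\|w\|_1\le GD\sqrt T\|w\|_2$. Their expected regrets differ by at most $2GD\|w\|_2\le2GD\,W(w)$. This proves the regret bound.

Lemma 2.2 gives $\sum_t\kappa_tw_t^2\le(\bar\sigma+1)V(w)^2$. With Proposition 2.3, this yields the upper bound on $\rho_C$.

**Step 3: the lower bound.** We have $\rho_C\ge\rho=\Omega(\sqrt{\bar\Lambda})$ by Theorem 4.2. It remains to show $\rho_C=\Omega(\sqrt{m/C})$ when $m=\bar\sigma+1\ge2C$.

Form $N=\lfloor m/(2C)\rfloor$ blocks of $m$ rounds, with all feedback of a block arriving in its last round. The blocks fit because $Nm\le m^2/C\le T$, and we pad with undelayed rounds. Mark one uniformly random round in each block, independently across blocks. Draw one further independent uniform sign $\varsigma\in\{-1,1\}$. Marked rounds have weight one and loss $\varsigma\lambda$. All other rounds have zero weight and zero loss. By Lemma 2.2, $V(w)=\sqrt N$.

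Until it observes a marked round, the player behaves as it would on the all-zero instance. There it observes at most $C$ rounds per block. Hence, with probability at least $1-NC/m\ge1/2$, it has observed no marked round before a given block.

This event is independent of $\varsigma$, and on it so are the predictions in that block. Conditionally on the event, the marked round contributes expected regret $GD/2$. Its contribution is always non-negative, because one endpoint of the diameter minimizes every loss. Thus $\mathbb E[R_T^w]\ge GDN/4$, and some fixed instance has expected regret at least this large. Proposition 2.3 gives

$$\rho_C\ge\frac{\sqrt N}4\ge\frac18\sqrt{\frac mC}.\qquad∎$$
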